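# Large Base Station Location Games in the Plane: The Exact Price of Anarchy of Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Base stations choose locations in a planar region, each terminal connects to the nearest station, and each station maximizes the power it receives from its cell. We determine how inefficient this competition can be when the number of stations tends to infinity at fixed density. The region is convex or a square torus. The terminal density is continuous and positive, and is dilated with the region. The channel gain is a mixture of Gaussians, which covers the law $(d^2+\varepsilon^2)^{-\alpha/2}$ for all $\alpha,\varepsilon>0$.

We prove that the least utility per station over coarse correlated equilibria converges to the root of an explicit scalar equation. This value is approached by honeycombs with fewer sites than stations, and it bounds all Nash equilibria and all no-regret play. For uniform terminals, the limiting price of anarchy is below $4/3$, while a mixed Nash equilibrium on the torus can have a ratio above $1.29$.

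## 1 Introduction

An operator who places a base station (BS) is rewarded for the mobile terminals (MTs) it attracts, including those that a competitor was already serving well. Competition may therefore produce a worse network than planning would. To measure the loss, one needs a result for many BSs in two dimensions. Since equilibria in the plane are hard to classify, the result should also not depend on which equilibrium is reached, or on whether play converges.

Location games go back to Hotelling [12]. In the unbounded plane, with payoff equal to market area, both the hexagonal and the square lattice are equilibria [8, 16]. Altman, Kumar, Singh and Sundaresan [1] brought these games to wireless networks. Mériaux, Lasaulce and Kieffer [14] introduced the game studied here, in which MTs select the closest BS and their contribution decays with distance. They solved it on a segment with ordered BSs and evaluated the price of anarchy (PoA) numerically for two players. Their open directions were the plane, operators with several BSs, the multi-source Weber problem, and the use of stochastic geometry.

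The best efficiency guarantee we know for the planar game is the factor $2$ of Vetta [18], which holds for all valid utility games and extends to no-regret play [5, 17]. It makes no use of geometry. Fournier and Scarsini [11] obtained asymptotic efficiency bounds for pure equilibria of Hotelling games on one-dimensional networks. Anantharam and Baccelli [2] studied a constant-sum game in which players choose Poisson intensities. In cellular modelling, the Poisson and hexagonal layouts serve as pessimistic and optimistic benchmarks [3].

All our results concern the limit of many BSs at fixed density, under the assumptions of Section 2. The contributions are the following.

- We find the exact worst-case utility of coarse correlated equilibria, for every continuous positive MT density and every admissible gain. It is approached by honeycombs whose local spacing makes entry equally attractive at all served places, and in which some sites carry two BSs (Sections 3.1 and 3.2).
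- The same value holds when each operator owns many BSs but a small enough share of the total (Section 3.3).
- For uniform MTs the limiting PoA is below $4/3$. This constant cannot be lowered to $1.29$, even for mixed Nash equilibria (Section 4.3).
- On the torus with uniform MTs, Poisson deployment is asymptotically a worst equilibrium for the Gaussian gain. It is also worst to first order in dense networks and, if $\alpha>4$, in sparse ones (Sections 4.1 and 4.3).
- The worst-case value is also the exact guarantee for no-regret play (Section 5).

The lower bound starts from the payoff of a uniformly placed entrant, a device used for the one-round Voronoi game by Cheong, Har-Peled, Linial and Matoušek [7]. It leads to a geometric problem with an unrestricted number of sites and a cost that is not monotone in distance, so the moment theorem of Fejes Tóth [10] does not apply. We solve this problem by comparing unions of discs at two radii. Related honeycomb results, for other functionals, appear in [4, 6].

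Section 2 sets out the model and Section 3 finds the worst equilibrium. Section 4 compares it with the Poisson equilibrium and the social optimum. Section 5 treats repeated play and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

Let $\Omega_0$ be a compact convex planar set of area one, or the unit square torus. Let $\rho$ be a continuous positive function on $\Omega_0$ with integral one, and fix a BS density $\lambda>0$. The game with $K$ stations is played on
$$\Omega=L\Omega_0,\qquad L=\sqrt{K/\lambda},$$
with MT density $\rho(z/L)$. On the torus, $|z-x|$ denotes the torus distance.

The channel gain at distance $d$ is $h(d^2)$. We call $h$ *admissible*, and assume this throughout, if
$$h(t)=\int_{(0,\infty)}e^{-\xi t}\,d\nu(\xi)$$
for a nonzero positive measure $\nu$ with $\int(1+\xi)\,d\nu<\infty$. Such a function is log-convex and decreases strictly to zero.

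The main example is the gain of [14], with antenna height $\varepsilon>0$ and path-loss exponent $\alpha>0$:
$$h(t)=(t+\varepsilon^2)^{-\alpha/2}.\tag{1}$$
Here $d\nu$ is proportional to $\xi^{\alpha/2-1}e^{-\varepsilon^2\xi}d\xi$. Another example is the Gaussian gain $h(t)=e^{-\xi t}$.

### 2.1 Base station utility

For a profile $\underline x=(x_1,\dots,x_K)$, let $S_k$ be the part of $\Omega$ closest to $x_k$. The utility of BS $k$ is
$$U_k(\underline x)=\int_{S_k}\rho(z/L)\,h(|z-x_k|^2)\,dz,$$
and stations at the same point share this amount equally. This is the received power, which [14] derives from the low-SINR uplink throughput and uses to define both the game and its PoA.

With $D(z)=\min_k|z-x_k|$, the social utility is
$$W(\underline x)=\sum_kU_k(\underline x)=\int_\Omega\rho(z/L)\,h(D(z)^2)\,dz.$$

### 2.2 Definition of the game

**Definition 1.** The players are the $K$ stations, each with action set $\Omega$ and utility $U_k$. For $\delta\ge0$, a probability distribution $\sigma$ on $\Omega^K$ is a *$\delta$-coarse correlated equilibrium* ($\delta$-CCE) if
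$$\mathbb E_\sigma U_k(y,\underline x_{-k})\le\mathbb E_\sigma U_k(\underline x)+\delta\qquad\text{for all }k\text{ and all }y\in\Omega.$$
A CCE [15] is a $0$-CCE. The utility per station is $u(\sigma)=\mathbb E_\sigma W/K$.

Pure Nash, mixed Nash and correlated equilibria are all CCEs.

### 2.3 Honeycomb averages

Write $\langle f\rangle_A$ for the mean of $f(|z|^2)$ over a regular hexagon of area $A$ centred at the origin. The distribution function of $|z|^2$ on this hexagon is
$$F_A(t)=\min_{0\le b\le\pi/6}\Big\{\sqrt3\tan b+\Big(1-\frac{6b}\pi\Big)\frac{\pi t}A\Big\}.\tag{2}$$
Indeed, let $p$ be the inradius, so that $A=2\sqrt3p^2$. For $p^2\le t\le4p^2/3$, the minimizer has $\cos^2b=p^2/t$, and the disc of radius $\sqrt t$ covers area $6p^2\tan b+(\pi-6b)t$ of the hexagon. For other $t$ the minimizer is an endpoint. We also have $\langle t\rangle_A=c_6A$, where $c_6=5/(18\sqrt3)$.

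Define
$$H(t)=\pi\int_0^th,\qquad w(A)=\langle h\rangle_A,\qquad E(A)=\langle H\rangle_A=\pi\int_0^\infty h\,(1-F_A)\,dt.$$
In a honeycomb with cell area $A$ and unit MT density, $w(A)$ is the social utility per unit area. The quantity $E(A)$ is the expected utility of an extra station placed uniformly at random.

We set $F_\infty=0$, $w(\infty)=0$ and $E(\infty)=H(\infty)$, which may be infinite.

**Lemma 1.** For $0<A<\infty$, one has $\tfrac12Aw(A)<E(A)<Aw(A)$.

See Appendix A.1 for the proof. The function $E$ increases continuously and strictly from $0$ to $H(\infty)$. Let $\mathcal A(s)=E^{-1}(s)$ for $0<s<H(\infty)$, let $\mathcal A(s)=\infty$ for $s\ge H(\infty)$, and put
$$\Psi(s)=w(\mathcal A(s)).$$
Then $\Psi$ is continuous and nonincreasing, with $\Psi(0^+)=h(0)$. Hence there is exactly one $u^*>0$ such that
$$\boxed{\ \lambda u^*=\int_{\Omega_0}\rho(x)\,\Psi\!\Big(\frac{u^*}{\rho(x)}\Big)\,dx.\ }\tag{3}$$

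## 3 Equilibrium analysis

We show that $u^*$ is the limiting utility per station of the worst CCE. The data $h,\Omega_0,\rho,\lambda$ stay fixed as $K\to\infty$.

### 3.1 Guaranteed utility

In the next two lemmas, $X$ is any finite nonempty subset of a flat two-dimensional torus and $D$ is the distance to $X$. We write $F(t)$ for the fraction of the torus on which $D^2\le t$.

**Lemma 2.** For all $t>0$ and $0\le b\le\pi/6$,
$$F(t)\le\sqrt3\tan b+2\Big(1-\frac{6b}\pi\Big)F(t/2).$$

If $X$ has density $1/A$, then $2F(t/2)\le\pi t/A$. Lemma 2 and (2) therefore recover the bound $F\le F_A$ of Fejes Tóth. In the lemma, the number of sites is replaced by the area of a union of smaller discs, so a tight cluster counts as about one site.

**Lemma 3.** For each $A\in(0,\infty)$ there is $\kappa>0$, depending only on $A$ and $h$, with the following property. For every $T\ge A$, every torus and every $X$,
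$$\operatorname{mean}\,(H+\kappa h)(D^2\wedge T)\ \ge\ E(A)+\kappa\,w(A),$$
where $\wedge$ denotes the minimum.

These lemmas are proved in Appendices A.2 and A.3. Lemma 3 says that, among layouts offering an entrant at most $E(A)$ on average, the honeycomb has the *lowest* social utility.

**Theorem 1.** In the model of Section 2, every $\delta$-CCE satisfies
$$u(\sigma)\ge u^*-\delta-o(1)\qquad(K\to\infty),$$
where the error term does not depend on $\sigma$ or $\delta$.

*Proof.* Otherwise there are $s\in(0,u^*)$ and, for infinitely many $K$, a $\delta_K$-CCE $\sigma_K$ with $u(\sigma_K)+\delta_K\le s$.

Fix a square $Q\subset\Omega_0$ and a number $T>0$, and let $\rho_Q=\min_Q\rho$. Write $\operatorname{av}$ for the average over $z\in LQ$ and over $\sigma_K$. Call $z\in LQ$ *inner* if it is farther than $\sqrt T$ from the boundary of $LQ$. All but a fraction $O(1/L)$ of $LQ$ is inner.

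Let BS $k$ deviate to an independent uniform point $y\in LQ$. It wins $z$ whenever $|y-z|^2<D(z)^2\wedge T$. For inner $z$, all such $y$ lie in $LQ$, and the integral of $h(|y-z|^2)$ over them is $H(D(z)^2\wedge T)$. Averaging the equilibrium conditions over $k$ gives
$$s\ge\rho_Q\operatorname{av}H(D^2\wedge T)-o(1).\tag{4}$$

Suppose that $A=\mathcal A(s/\rho_Q)$ is finite, and take $T\ge A$. Glue the opposite sides of $LQ$, and apply Lemma 3 to the stations in $LQ$ together with one corner. This does not change $D^2\wedge T$ at inner points, so
$$\operatorname{av}\,(H+\kappa h)(D^2\wedge T)\ge s/\rho_Q+\kappa w(A)-o(1).$$
With (4), this yields $\operatorname{av}h(D^2)\ge w(A)-h(T)-o(1)$. Since $T$ can be arbitrarily large,
$$\liminf_K\ \operatorname{av}h(D^2)\ge\Psi(s/\rho_Q).$$
This inequality is trivially true when $A=\infty$.

Now sum over the squares of a grid that lie in $\Omega_0$, and let the mesh tend to zero. Since $\mathbb EW/L^2\le\lambda s$, we obtain
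$$\lambda s\ge\int\rho\,\Psi(s/\rho)\ge\int\rho\,\Psi(u^*/\rho)=\lambda u^*,$$
a contradiction. ∎

### 3.2 Determination of the worst equilibrium

**Theorem 2.** In the model of Section 2, CCEs exist for all large $K$, and
$$\lim_{K\to\infty}\ \inf_{\sigma\text{ a CCE}}u(\sigma)=u^*.$$

*Proof.* By Theorem 1, it suffices to construct CCEs with utility arbitrarily close to $u^*$.

*Number of sites.* Put $n^*(x)=1/\mathcal A(u^*/\rho(x))$. Where $n^*>0$, Lemma 1 gives
$$u^*n^*<\rho\,\Psi(u^*/\rho)<2u^*n^*.$$
Elsewhere all three terms vanish. By (3),
$$\lambda/2<\int n^*<\lambda.\tag{5}$$

Fix $s<u^*$, and cut $\Omega_0$ into pieces $Q$ by a square grid of mesh $1/N$. Let $\rho^Q$ be the maximum of $\rho$ within distance $1/N$ of $Q$, and put $A_Q=\mathcal A(s/\rho^Q)$. The function $1/\mathcal A$ is continuous. So, for $s$ near $u^*$ and $N$ large, (5) gives $\lambda/2<\sum_Q|Q|/A_Q<\lambda$.

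*Construction.* For each $Q$ with $A_Q<\infty$, take a hexagonal lattice with cell area $A_Q$ and shift it uniformly at random. Keep the points whose cells meet $LQ$. In total there are $L^2\sum_Q|Q|/A_Q+O(L)$ points, a number between $K/2$ and $K$ for large $K$.

Give each point one or two stations, so that there are $K$ in all. Move any station outside $\Omega$ to its nearest point of $\Omega$, or reduce its position modulo the torus. This does not increase its distance to any MT. Finally, label the stations by a uniform random permutation. Call the resulting distribution $\sigma$.

*Utility.* Every player has expected utility $u(\sigma)$. Consider $z\in LQ$ farther than $\sqrt L$ from the boundary of $LQ$, with $L$ large. If $A_Q<\infty$, then $D(z)^2$ has distribution function $F_{A_Q}$. Otherwise $D(z)\ge\sqrt L/2$. Therefore
$$u(\sigma)\longrightarrow u_{s,N}:=\frac1\lambda\sum_Q\Psi(s/\rho^Q)\int_Q\rho\ \ge\ u^*.\tag{6}$$

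*Deviations.* Let $D_{-k}$ be the distance to the stations other than $k$. The utility of a deviation to $y$ is at most
$$\overline U_k(y)=\int_\Omega\rho(z/L)\,h(|z-y|^2)\,\mathbf 1\{D_{-k}(z)\ge|z-y|\}\,dz.\tag{7}$$
We have $D_{-k}(z)\ne D(z)$ only if $k$ is the unique nearest station to $z$, which has probability at most $1/K$. Replacing $D_{-k}$ by $D$ thus changes $\mathbb E\overline U_k(y)$ by $O(H(K)/K)=o(1)$. We make this replacement and split the integral in two.

The points with $|z-y|>\sqrt L$ contribute $o(1)$. This is clear if $H(\infty)<\infty$. If $H(\infty)=\infty$, then every $A_Q$ is finite and $D$ is bounded independently of $L$.

If $|z-y|\le\sqrt L$ and $z\in LQ$, then $\rho^Q\ge\rho(y/L)$ for large $L$. Hence $A_Q\le A_y:=\mathcal A(s/\rho(y/L))$, and
$$\mathbb P(D(z)^2\ge t)\le1-F_{A_Q}(t)\le1-F_{A_y}(t).$$
These points contribute at most $(\rho(y/L)+o(1))E(A_y)$. Since $E(A_y)\le s/\rho(y/L)$, we conclude that
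$$\sup_y\mathbb E\,\overline U_k(y)\le s+o(1).\tag{8}$$

As $s<u^*$, (6) and (8) show that $\sigma$ is an exact CCE for large $K$. Finally, $u_{s,N}\to u^*$ as $s\uparrow u^*$ and $N\to\infty$. ∎

A station in this equilibrium accepts the risk of sharing a site because any fixed location would make it an entrant. By Lemma 1, an entrant earns less than a whole cell. When $H(\infty)<\infty$, the limiting site density $n^*$ vanishes wherever $\rho\le u^*/H(\infty)$, so areas of low demand are left unserved.

For the Gaussian gain, $H=\pi(1-h)/\xi$, and (3) becomes the water-filling equation
$$\lambda u^*=\int_{\Omega_0}\big(\rho-\xi u^*/\pi\big)_+.\tag{9}$$

### 3.3 Operators with several stations

Suppose that the $K$ stations are divided among operators, each owning at most $m_K$ of them. An operator receives the sum of the utilities of its stations, and a deviation may relocate all of them.

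**Corollary 1.** If $m_KH(K)=o(K)$, then Theorem 2 holds for the game between operators, with the same $u^*$. For the gain (1), the condition means $m_K=o(K)$ if $\alpha>2$, and $m_K=o(K/\log K)$ if $\alpha=2$.

*Proof.* For the lower bound, let an operator place its stations independently and uniformly in $LQ$. Given the position $y$ of one of them, the others are all farther than $2\sqrt T$ from $y$ with probability $1-O(m_K/K)=1-o(1)$. On that event, the station at $y$ wins every $z$ with $|y-z|^2<D(z)^2\wedge T$. Summing the equilibrium conditions over operators gives (4), and the rest of that proof is unchanged.

For the upper bound, use the same $\sigma$. Bound the utility of each relocated station by (7), with $D_{-k}$ replaced by the distance to the other operators' stations. This distance differs from $D(z)$ with probability at most $m_K/K$. The resulting error is $O(m_KH(K)/K)=o(1)$, so (8) holds for each relocated station. ∎

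## 4 Comparing equilibria

### 4.1 Poisson equilibrium

On the torus with $\rho=1$, let the stations choose independent uniform locations. By translation invariance every deviation has the same expected utility, so this is a mixed Nash equilibrium. Since $\mathbb P(D^2>t)\to e^{-\lambda\pi t}$, its utility per station tends to
$$u^{\mathrm P}=\pi\int_0^\infty h(t)e^{-\lambda\pi t}\,dt.$$

Theorem 1 implies $u^{\mathrm P}\ge u^*$. For the Gaussian gain, (9) gives
$$u^*=\frac{\pi}{\pi\lambda+\xi}=u^{\mathrm P}.$$
In this case the worst mixed Nash, correlated and coarse correlated equilibria on the uniform torus all have the Poisson value in the limit.

### 4.2 Social optimum

**Lemma 4.** As $K\to\infty$, $\max W/K$ converges to
$$u^{\mathrm{so}}=\frac1\lambda\sup\Big\{\int_{\Omega_0}\rho(x)\,w(1/n(x))\,dx:\ n\ge0,\ \int_{\Omega_0}n\le\lambda\Big\}.$$
If $\rho=1$, then $u^{\mathrm{so}}=w(1/\lambda)/\lambda$.

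This is a standard consequence of the theorem of Fejes Tóth. Appendix A.4 gives the details.

### 4.3 Price of anarchy

Let $\mathrm{PoA}_K=\max W/\inf_\sigma\mathbb E_\sigma W$, where the infimum is over CCEs.

**Theorem 3.** In the model of Section 2, $\mathrm{PoA}_K\to u^{\mathrm{so}}/u^*$. If $\rho=1$, this limit equals
$$\frac{w(1/\lambda)}{w(A^*)},$$
where $A^*\in(1/\lambda,2/\lambda)$ is the unique solution of $\lambda E(A)=w(A)$. The following statements also hold for $\rho=1$.

1. For every admissible gain and every $\lambda$, one has $u^{\mathrm{so}}/u^*<4/3$.
2. For some gains of the form (1) and some $\lambda$, one has $u^{\mathrm{so}}/u^{\mathrm P}>1.29$.
3. For a fixed gain (1) with $\alpha>4$, as $\lambda\to0$, both $u^{\mathrm{so}}/u^*$ and $u^{\mathrm{so}}/u^{\mathrm P}$ equal
$$1+\frac{2\pi\lambda\varepsilon^2}{\alpha-4}+o(\lambda).$$
4. For a fixed admissible gain, as $\lambda\to\infty$, and for both $u=u^*$ and $u=u^{\mathrm P}$,
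$$\frac{h(0)-\lambda u}{h(0)-\lambda u^{\mathrm{so}}}\longrightarrow\frac{18\sqrt3}{5\pi}\approx1.985.$$

The limit and the bounds on $A^*$ follow from Theorem 2, Lemma 4 and (5). Statements 1–4 are proved in Appendix A.5.

Statement 3 concerns antennas that are low compared with the spacing between BSs, the regime emphasized in [14]. Statement 4 gives a link with the Weber problem. In these dense layouts, the shortfall from the peak gain $h(0)$ is, to first order, proportional to the mean squared distance to a BS, which is the quadratic Weber cost.

## 5 Learning dynamics

Suppose that the game is repeated, with profiles $\underline x(1),\dots,\underline x(\tau)$. The average regret of BS $k$ is
$$\sup_{y\in\Omega}\frac1\tau\sum_{j=1}^\tau\big[U_k(y,\underline x_{-k}(j))-U_k(\underline x(j))\big].$$
We do not assume a particular learning rule, or that the locations converge.

**Corollary 2.** In the model of Section 2, if every BS has average regret at most $\delta\ge0$, then the time average of $W/K$ is at least $u^*-\delta-o(1)$ as $K\to\infty$, uniformly over all sequences of play.

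Conversely, let $u>u^*$ and let $K$ be large. There is an infinite sequence of profiles along which all regrets are eventually nonpositive and the time average of $W/K$ has a limit below $u$.

*Proof.* The empirical distribution of play is a $\delta$-CCE, so the first claim is Theorem 1.

For the second, draw the profiles independently from a distribution $\sigma$ constructed in Theorem 2, with $u(\sigma)<u$. For each $z$, the empirical distribution function of $D_{-k}(z)$ converges uniformly almost surely, by the Glivenko–Cantelli theorem. By Fubini's theorem and dominated convergence, the time average of (7) then converges to its expectation uniformly in $y$, almost surely. The claim follows from (6), (8) and the law of large numbers. ∎

## 6 Conclusion and perspectives

For large planar networks with admissible gains, equation (3) gives the exact utility that competition guarantees under coarse correlated equilibrium or no-regret play. Honeycombs give both the best and the worst outcome. The planner uses each station to open a new site, whereas the worst equilibrium opens just enough sites to deter deviations and duplicates some of them.

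Several questions remain open. Our extremal equilibria use shared randomness. For the gain (1) at a general density, $u^*$ is therefore only a lower bound for Nash equilibria, and pure equilibria may be more efficient. We have not addressed the existence of pure equilibria. The case of a fixed number of large operators lies outside Corollary 1, and association by SINR would require a different geometric inequality.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $P(t)=\pi\int_0^t(1-F_A)$. Then $E(A)=\int(-h')P$ and $Aw(A)=\int(-h')AF_A$.

Since $AF_A'\le\pi$, we have $P\ge A(F_A-F_A^2/2)\ge AF_A/2$. In the other direction,
$$P(t)\le\pi\min(t,c_6A)\le\pi\min\big(t,A/(2\sqrt3)\big)\le AF_A(t).$$
Both bounds on $P$ are strict for small $t>0$, and $-h'>0$. ∎

### A.2 Proof of Lemma 2

Put
$$\gamma=\sqrt3\tan b,\qquad\mu=1-\frac{6b}\pi,\qquad\Delta=1-\gamma-\mu,\qquad c_0=\frac{2\pi}{3\sqrt3}<1.21.$$
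On $[0,\pi/6]$ the tangent function is convex, with slope at most $4/3$. Hence
$$0\le\gamma\le1,\qquad\Delta\ge0,\qquad1-\gamma\le c_0\mu.\tag{10}$$

We split the Voronoi graph into covered and uncovered parts, as in the dual description of a union of discs [9]. We then prune the uncovered part to remove the branches caused by close pairs of sites.

**Step 1: decomposition.** Lift $X$ to the plane and take a periodic Delaunay triangulation. Consider a triangle with circumradius $R$. To a side of half-length $p$ opposite an angle $\theta$, assign the number $\beta=\pi/2-\theta$. Then $p=R\cos\beta$, and the three values of $\beta$ in a triangle sum to $\pi/2$.

The dual Voronoi graph on the torus is finite and 3-regular, with edges of length zero allowed. The two triangles sharing a side assign it values $\beta,\beta'$, and $\beta+\beta'\ge0$ by the Delaunay property. Parametrize the dual edge by $\phi\in[-\beta,\beta']$, where $p\tan\phi$ is the signed distance from the midpoint of the side. At this point the distance to $X$ is
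$$r=p/\cos\phi.$$

Use polar coordinates in the two cells adjacent to each edge. Integrating over the whole graph, the area of the torus is $\int r^2d\phi$, and the area of $\{D^2\le t\}$ is $\int\min(r^2,t)\,d\phi$.

By continuity of $F$, we may assume that $\sqrt t$ differs from every $R$ and every $p$. Rescale so that $t=1$. The claim becomes
$$J:=\int j(r)\,d\phi\ge0,\qquad j(r)=\gamma r^2+\mu\min(2r^2,1)-\min(r^2,1).$$

Let $\Gamma$ be the part of the graph where $r\ge1$. It has some number $n$ of vertices of degree three, one for each triangle with $R>1$. Its leaves are the points where $r=1$. At a leaf, write $p=\cos\psi$ with $0<\psi<\pi/2$.

On $\Gamma$ we have $j=\gamma(r^2-1)-\Delta$. Summing the endpoint values of $\phi$ gives $\int_\Gamma d\phi=n\pi/2-\sum\psi$.

Put $\Phi(p,\beta)=\int_0^\beta j(p/\cos\phi)\,d\phi$, which is odd in $\beta$. The integral over each edge interval outside $\Gamma$ is the sum of two such terms, one for each endpoint. Therefore
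$$J=\sum_{\text{triangles with }R<1}\ \sum_{i=1}^3\Phi(p_i,\beta_i)+\sum_{\text{leaves}}\ell(\psi)+\gamma\int_\Gamma(r^2-1)\,d\phi-\frac{\pi\Delta}2n,\tag{11}$$
where $\ell(\psi)=\Phi(\cos\psi,\psi)+\Delta\psi$.

We shall use the function $q(x)=2\int_0^x\sqrt{(1-y^2)_+}\,dy$. It satisfies $q(\cos a)=\pi/2-a+\sin a\cos a$ for $0\le a\le\pi/2$, and $q=\pi/2$ on $[1,\infty)$. Direct integration gives
$$\int_0^\beta\min(c^2r^2,1)\,d\phi=\beta-\frac\pi2+q(cp)\qquad\text{if }\beta\ge0\text{ and }cp\ge\cos\beta.\tag{12}$$

**Step 2: each triangle with $R<1$ contributes a nonnegative amount.** Put $r_i=p_i/\cos\phi$ and
$$S=\sum_i\int_0^{\beta_i}r_i^2\,d\phi,\qquad I=\sum_i\int_0^{\beta_i}\min(2r_i^2,1)\,d\phi.$$
Here $S$ is the area of the triangle, and the contribution is $\mu I-(1-\gamma)S$. By (10), it suffices to prove $I\ge c_0S$. If $R^2\le1/2$, then $I=2S$. So assume that $R^2>1/2$.

*Acute triangles.* The ratio $I/S$ is a weighted mean of $\min(2,r_i^{-2})$, so it does not increase when the triangle is enlarged. We may thus take $R=1$. If all angles are at least $\pi/4$, then $I=\pi/2$ and $S\le3\sqrt3/4$, which suffices.

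Otherwise exactly one angle $\theta$ is below $\pi/4$. Put $x=\sqrt2\sin\theta<1$. By (12), $I=q(x)$. The ratio $q(x)/x=2\int_0^1\sqrt{1-x^2y^2}\,dy$ is concave in $x^2$, so
$$I\ge x\big(2-(2-\pi/2)x^2\big).$$
On the other hand,
$$c_0S\le c_0\sin\theta\,(1+\cos\theta)\le0.86\,x\,(2-x^2/4).$$
After division by $x$, both bounds are affine in $x^2$. The first exceeds the second at $x^2=0$ and at $x^2=1$, hence throughout.

*Right or obtuse triangles.* Let $\theta_1\le\theta_2$ be the two smaller angles, so that $\theta_1+\theta_2\le\pi/2$. Put $Y=2R^2\in(1,2)$ and
$$Z(\theta)=q(\sqrt Y\sin\theta)+\tfrac12c_0Y(\theta-\sin\theta\cos\theta).$$
By (12), after the terms linear in the angles cancel,
$$I-c_0S=Z(\theta_1)+Z(\theta_2)-Z(\theta_1+\theta_2)=\int_0^{\theta_1}\big[Z'(\theta)-Z'(\theta_1+\theta_2-\theta)\big]d\theta.$$
We have $Z'(\theta)=\zeta(Y\sin^2\theta)$, where
$$\zeta(x)=2\sqrt{(Y-x)(1-x)_+}+c_0x.$$
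In the integral, $\theta\le\theta_1+\theta_2-\theta\le\pi/2-\theta$. So it is enough to show that $\zeta(x)\ge\zeta(x')$ whenever $0\le x\le x'\le Y-x$.

On $[0,1)$ we have $\zeta'\le c_0-2<0$, which settles the case $x'\le1$. If $x'>1$, then $\zeta(x')\le c_0(Y-x)$. This is at most $\zeta(x)$, because $(Y-2x)^2\le2(Y-x)(1-x)$ and $c_0<\sqrt2$.

**Step 3: leaves and pruning.** By (12),
$$\ell(\psi)=\frac{\pi\Delta}2+\mu\,q(\sqrt2\cos\psi)-(1-\gamma)\,q(\cos\psi).$$
Call a leaf *sharp* if $\psi\le\pi/4$, and *blunt* otherwise. For a sharp leaf,
$$\ell(\psi)=(1-\gamma)(\psi-\sin\psi\cos\psi)\ge0.\tag{13}$$

On $[0,1/\sqrt2]$, the function $q(\sqrt2p)-c_0q(p)$ first increases and then decreases. It vanishes at $0$, and it is positive at $1/\sqrt2$ because $\pi+2<3\sqrt3$. So it is nonnegative. By (10), every blunt leaf has $\ell(\psi)\ge\pi\Delta/2$.

Let $n_b$ be the number of blunt leaves. Repeatedly delete from $\Gamma$ a vertex of degree one that is not a sharp leaf, together with its edge. No deletion decreases the quantity
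$$\#\{\text{vertices of degree }3\}-\#\{\text{vertices of degree }1\text{ that are not sharp leaves}\}.$$
The final graph $\Gamma'$ therefore has $n'\ge n-n_b$ vertices of degree three, which we call *branch points*. All its leaves are sharp. By (11) and Step 2, it remains to prove
$$\sum_{\text{sharp leaves}}\ell(\psi)+\gamma\int_{\Gamma'}(r^2-1)\,d\phi\ge\frac{\pi\Delta}2n'.\tag{14}$$

**Step 4: an estimate along chains.** A *chain* is a maximal path of $\Gamma'$ whose interior vertices have degree two. Its two ends may coincide. Orient a chain, so that $\phi$ increases along each of its edges. At an interior vertex, $r$ is continuous and $\phi$ jumps from $\beta_1$ to $-\beta_2$, where $\beta_1,\beta_2$ belong to the same triangle. The jump is downward, since $\beta_1+\beta_2=\pi/2-\beta_3>0$.

Suppose that $\phi$ starts at a value at most $a$ and ends at $\beta>a\ge0$. Call the part of the chain after the last point with $\phi\le a$ its *tail*. The tail starts at $\phi=a$, and its parameter intervals cover $[a,\beta]$.

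On the tail, $p=r\cos\phi$ is constant along edges and increases at jumps. It starts at a value at least $\cos a$, so $r\ge\cos a/\cos\phi$ on the whole tail. Thus
$$\int_{\text{tail}}(r^2-1)\,d\phi\ge\int_a^\beta\Big(\frac{\cos^2a}{\cos^2\phi}-1\Big)d\phi.\tag{15}$$

For $0\le a\le\beta<\pi/2$, define
$$\begin{aligned}M(a,\beta)&=(1-\gamma)(a-\sin a\cos a)+\gamma\int_a^\beta\Big(\frac{\cos^2a}{\cos^2\phi}-1\Big)d\phi\\&=a-\sin a\cos a+\gamma(\cos^2a\tan\beta-\beta).\end{aligned}$$
Since $\partial_aM=\sin2a\,(\tan a-\gamma\tan\beta)$, we have
$$M(a,\beta)\ge m(\beta):=\arctan(\gamma\tan\beta)-\gamma\beta.$$
The derivative $m'(\beta)=\gamma/(1-(1-\gamma^2)\sin^2\beta)-\gamma$ is nonnegative and nondecreasing. Also $m(0)=0$ and $m(\pi/6)=\pi\Delta/6$.

Let $\Lambda$ be the tangent line to $m$ at $\pi/6$. It is nondecreasing, $\Lambda(0)\le0$, and $M(a,\beta)\ge\Lambda(\beta)$. At each branch point,
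$$\Lambda(\beta_1)+\Lambda(\beta_2)+\Lambda(\beta_3)=\pi\Delta/2.\tag{16}$$

**Step 5: summing over chains.** Define the *value* of a chain as $\gamma\int(r^2-1)\,d\phi$ over the chain, plus $\ell(\psi)$ for each end that is a leaf. Values are nonnegative. We claim that the value is at least the sum of $\Lambda(\beta)$ over the ends at branch points. There are two kinds of chain to check.

*From a leaf to a branch point.* Here $\phi$ runs from $\psi$ to $\beta$.

- If $\beta>\psi$, the value is at least $M(\psi,\beta)\ge\Lambda(\beta)$, by (13) and (15).
- If $0\le\beta\le\psi$, it is at least $\ell(\psi)\ge M(\beta,\beta)\ge\Lambda(\beta)$.
- If $\beta<0$, then $\Lambda(\beta)\le0$.

*Between branch points.* Here $\phi$ runs from $-\beta$ to $\beta'$, and we may assume $\beta\le\beta'$.

- If $\beta>0$, apply (15) with $a=0$ in both directions. The two tails do not overlap, since $\phi$ has opposite signs on them in a fixed orientation. The value is at least $M(0,\beta)+M(0,\beta')\ge\Lambda(\beta)+\Lambda(\beta')$.
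- If $\beta\le0<\beta+\beta'$, apply (15) with $a=-\beta$, and use $\cos\phi\le\cos a\cos(\phi-a)$. The value is at least
$$M(0,\beta+\beta')\ge\Lambda(\beta+\beta')+\Lambda(0)=\Lambda(\beta)+\Lambda(\beta').$$
- If $\beta+\beta'\le0$, then $\Lambda(\beta)+\Lambda(\beta')\le2\Lambda(0)\le0$.

Summing over chains and using (16) proves (14). ∎

### A.3 Proof of Lemma 3

**Step 1: the shape of the cost.** Choose $\kappa=\pi\langle th\rangle_A/\langle-th'\rangle_A>0$, and put $c=\pi/\kappa$. The function
$$\varphi(t)=\pi h(t)+\kappa h'(t)=\kappa\int(c-\xi)e^{-\xi t}\,d\nu(\xi)$$
satisfies $\langle t\varphi\rangle_A=0$, so it vanishes at some $t_0>0$. Integrating the derivative of $e^{ct}\varphi(t)$ from $t_0$ to $t$ gives $\varphi(t)=(t-t_0)k(t)$, where
$$k(t)=\kappa\int\!\!\int_0^1(c-\xi)^2\,e^{(1-\theta)(c-\xi)t_0}\,e^{-((1-\theta)c+\theta\xi)t}\,d\theta\,d\nu(\xi).$$
The function $k$ is nonnegative and nonincreasing. It remains so if we set it to zero for $t>T$.

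Let $f(t)=(H+\kappa h)(t\wedge T)$. Since $T\ge A$ exceeds the squared circumradius of the hexagon, $\langle f\rangle_A=E(A)+\kappa w(A)$. Moreover,
$$f'(t)=(t-t_0)k(t),\qquad k\ge0\text{ is nonincreasing},\qquad\langle tf'\rangle_A=0.\tag{17}$$
From now on we use only (17), which is preserved by dilations. We may therefore assume that the hexagon has inradius one. We may also assume that $k$ is not identically zero on $(0,\infty)$, since otherwise $f$ is constant.

Put $\eta=\pi/(2\sqrt3)$. Let $\mu(t)=1-6b/\pi$, where $b$ is the minimizer in (2). Then $F_A'=\eta\mu$, with $\mu=1$ on $[0,1]$ and $\mu=0$ beyond $4/3$. The last condition in (17) reads
$$\int_0^{4/3}t\,\mu(t)\,(t-t_0)\,k(t)\,dt=0.\tag{18}$$

Integration over the hexagon gives $\langle t\rangle_A=5/9$ and $\langle t^2\rangle_A=56/135$. By (18), $t_0$ is the mean of $t$ under the weight $t\mu k$. As $k$ is nonincreasing, Chebyshev's integral inequality gives
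$$t_0\le\langle t^2\rangle_A/\langle t\rangle_A=56/75<1.$$
The same two moments give
$$c_1:=\int_1^{4/3}t\mu\,dt=\frac5{9\eta}-\frac12>0.1125,\qquad c_2:=\int_1^{4/3}t^2\mu\,dt=\frac{56}{135\eta}-\frac13<0.1241.$$

**Step 2: if $t_0>1/2$, then $\int_{1/2}^1tf'\,dt\ge0$.** Suppose that this integral is negative. The rest of the integral in (18) is then positive, so
$$k(1/2)\Big(\frac{t_0}8-\frac1{24}\Big)<k(1)\,(c_2-t_0c_1).$$
In particular $k(1)>0$. Since $k(1/2)\ge k(1)$,
$$t_0<\frac{c_2+1/24}{c_1+1/8}<0.7.$$
Since $t_0>1/2$, we also have $k(1/2)/k(1)<48(c_2-c_1/2)<3.3$. But then
$$\int_{1/2}^1tf'\,dt\ge\int_{1/2}^1t(t-0.7)k\,dt\ge0.0405\,k(1)-0.0114\,k(1/2)>0,$$
where the second inequality splits the integral at $0.7$. This is a contradiction.

**Step 3: comparison.** Integration by parts gives
$$\langle f\rangle_A-\operatorname{mean}f(D^2)=\int_0^\infty f'\,(F-F_A)\,dt.\tag{19}$$
We show that this is nonpositive.

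Voronoi cells are star-shaped about their sites, so $d(t)=F(t)/t-\eta$ is nonincreasing, a property that goes back to Kneser [13]. Put $t_1=\min(t_0,1/2)$. There are three ranges of $t$.

- On $(0,1]$, we have $F-F_A=t\,d(t)$.
- On $[1,4/3]$, Lemma 2 with the minimizer of (2) gives $F-F_A\le t\mu\,d(t/2)\le t\mu\,d(t_1)$.
- Beyond $4/3$, we have $F-F_A\le0$.

On the last two ranges $f'\ge0$. Using (18), we find that (19) is at most
$$\int_0^1tf'(t)\,\big(d(t)-d(t_1)\big)\,dt.$$

If $t_0\le1/2$, the integrand is nonpositive everywhere. If $t_0>1/2$, it is nonpositive on $(0,1/2]$. In that case, since $f'(t)(d(t)-d(t_0))\le0$, the integral over $[1/2,1]$ is at most
$$\big(d(t_0)-d(1/2)\big)\int_{1/2}^1tf'\,dt,$$
which is nonpositive by Step 2. ∎

### A.4 Proof of Lemma 4

We use the theorem of Fejes Tóth [10]: if $C$ is a convex polygon with at most six sides, $D$ is the distance to a set of $m$ points, and $h$ is nonincreasing, then
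$$\int_Ch(D^2)\le|C|\,\langle h\rangle_{|C|/m}.$$

Take a grid of mesh $1/N$. For each grid square $Q\subset\Omega_0$, let $n_Q$ be the number of stations in the interior of $LQ$, divided by $|LQ|$. Then $\sum_Q|Q|n_Q\le\lambda$.

At points of $LQ$ farther than $\sqrt L$ from its boundary, all other stations offer a gain of at most $h(L)$. Hence, uniformly over profiles,
$$W/L^2\le\sum_Q|Q|\,\big(\max_Q\rho\big)\,w(1/n_Q)+O(1/N)+o(1).$$
Letting $K\to\infty$ and then $N\to\infty$ gives the upper bound, by uniform continuity of $\rho$.

Conversely, approximate any feasible $n$ in $L^1$ by a function that is constant on grid squares and has integral below $\lambda$. Place a hexagonal lattice of the corresponding density in each square. The spare stations can only increase $W$. Since $n\mapsto w(1/n)$ is bounded and continuous, this gives the lower bound.

Finally, $w(1/n)=\int(-h')F_{1/n}$ is concave and nondecreasing in $n$, by (2). For $\rho=1$, Jensen's inequality shows that $n=\lambda$ is optimal. ∎

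### A.5 Proof of statements 1–4 of Theorem 3

Put $g(v)=h(v/\pi)$, $G(v)=\int_0^vg$ and $G_2(v)=\int_0^vG$. Then $w(A)$ and $E(A)$ are the means of $g$ and $G$ at $v=\pi|z|^2$ over the hexagon.

**Statement 1.** Rescale so that $\lambda=1$. Since $G_2(1)<G(1)$ and $G_2(2)\ge G(2)$, there is $B\in(1,2]$ with $G_2(B)=G(B)$. We first show that $u^*\ge G(B)/B$.

Choose $\kappa'>0$ such that $f=G+\kappa'g$ satisfies $\int_0^Bvf'\,dv=0$. By log-convexity, $f'/g$ is nondecreasing. The running mean $\bar f(a)=a^{-1}\int_0^af$ satisfies $a^2\bar f'(a)=\int_0^avf'\,dv$, so it is smallest at $a=B$.

Given the direction of a uniform point of the hexagon, $v$ is uniform on some interval $[0,a]$. Hence
$$(1+\kappa')u^*=E(A^*)+\kappa'w(A^*)\ge\bar f(B)=(1+\kappa')\,G(B)/B.$$
Comparison with a disc of unit area gives $u^{\mathrm{so}}\le G(1)$. Therefore
$$u^{\mathrm{so}}/u^*\le BP,\qquad P=G(1)/G(B)\in(1/B,1).$$

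Let $V$ have density $g/G(B)$ on $[0,B]$, so that $\mathbb EV=B-1$. Choose $\beta>0$ such that a variable $V'$ with density proportional to $e^{-\beta v}$ on $[0,B]$ also has mass $P$ on $[0,1]$. Explicitly,
$$P=\frac{1-e^{-\beta}}{1-e^{-\beta B}}.$$

The ratio of the density of $V$ to that of $V'$ is convex. It equals one somewhere in $(0,1)$ and somewhere in $(1,B)$. On $[0,1]$ it is thus first at least one and then at most one, so $\mathbb E[V;V\le1]\le\mathbb E[V';V'\le1]$.

On $[1,B]$, the conditional mean of $V$ is at most the midpoint. That of $V'$ is at least the midpoint minus $\beta(B-1)^2/12$, by the inequality $1/(e^x-1)\le1/x-1/2+x/12$. Since $1-P\le e^{-\beta}$ and $B\le2$,
$$B-1\le\mathbb EV'+\frac{\beta e^{-\beta}}{12}\le\frac1\beta-\frac B{e^{\beta B}-1}+\frac1{12e}.$$
Rearranging and multiplying by $1-e^{-\beta}$ gives
$$BP\le(1-e^{-\beta})\Big(1+\frac1\beta\Big)+\frac1{12e}.$$

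The first term is largest at the positive root of $e^\beta=1+\beta+\beta^2$, where it equals $1+\beta/(1+\beta+\beta^2)$. This root exceeds $1.77$, so the term is below $1.3$. Finally, $1.3+1/(12e)<4/3$.

**Statement 2.** First take $\lambda=1$ and $g(v)=e^{-1.8v}$, so that $u^{\mathrm P}=1/2.8$. On the hexagon of unit area, $v$ has density one on $[0,0.9]$ and mean $\pi c_6<0.505$. The remaining mass $0.1$ thus has conditional mean below one. By Jensen's inequality,
$$u^{\mathrm{so}}\ge\frac{1-e^{-1.62}}{1.8}+0.1\,e^{-1.8}>0.462.$$
Hence $u^{\mathrm{so}}/u^{\mathrm P}>1.293$.

Now take the gain (1) with $\varepsilon^2=\alpha/(3.6\pi)$. Dividing it by $h(0)$ does not affect the ratio, and the normalized gain converges to this Gaussian as $\alpha\to\infty$. By dominated convergence, the ratio exceeds $1.29$ for large $\alpha$.

**Statement 3.** For $\alpha>4$, the integrals $M_0=\int g$ and $M_1=\int vg$ are finite, and $M_1/M_0=2\pi\varepsilon^2/(\alpha-4)$.

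We have $AF_A(v/\pi)\le v$, with equality for $v\le\pi A/(2\sqrt3)$. As $A\to\infty$, it follows that
$$E(A)=M_0-M_1/A+o(1/A),\qquad Aw(A)=M_0-o(1/A).$$
Thus $\lambda A^*=A^*w(A^*)/E(A^*)\to1$ as $\lambda\to0$. Consequently
$$u^*=E(A^*)=M_0-\lambda M_1+o(\lambda),\qquad u^{\mathrm{so}}=M_0-o(\lambda).$$
Also $u^{\mathrm P}=\int ge^{-\lambda v}dv=M_0-\lambda M_1+o(\lambda)$. The statement follows.

**Statement 4.** As $A\to0$,
$$w(A)=h(0)-|h'(0)|\,c_6A+o(A),\qquad E(A)\sim\pi h(0)\,c_6A.$$
Since $A^*<2/\lambda$, the equation $\lambda E(A^*)=w(A^*)$ gives $c_6A^*\sim1/(\pi\lambda)$. Hence
$$h(0)-\lambda u^*\sim\frac{|h'(0)|}{\pi\lambda},\qquad h(0)-\lambda u^{\mathrm{so}}\sim\frac{c_6|h'(0)|}\lambda.$$
By dominated convergence,
$$h(0)-\lambda u^{\mathrm P}=\int_0^\infty\Big[h(0)-h\Big(\frac v{\pi\lambda}\Big)\Big]e^{-v}\,dv\sim\frac{|h'(0)|}{\pi\lambda}.$$
Both ratios therefore tend to $1/(\pi c_6)=18\sqrt3/(5\pi)$. ∎
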